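# The Complexity of Stationary Equilibria in Continuous-State Stochastic Games

Claude

*Autonomous unpublished manuscript*

We study the time needed to compute an approximate stationary equilibrium of a discounted, nonzero-sum stochastic game on the state space $[0,1]^n$. The dimension and the numbers of players and actions are fixed, the costs and the transition density are Lipschitz continuous, and a mixing condition holds. Let $\alpha$ be the discount factor, $\varepsilon$ the accuracy, and $N=1/((1-\alpha)\varepsilon)$. We give an algorithm with running time $\exp(O(N^{2n/(n+2)}\log^2N))$. If the exponential time hypothesis for PPAD holds for randomized algorithms, then the exponent $2n/(n+2)$ cannot be lowered in any dimension, even for two players with two actions each. For a fixed discount factor, the same exponent is obtained without the mixing condition.

## 1. Introduction

The subject of this paper is the amount of computation needed to find an equilibrium of a discrete-time stochastic game with a continuous state space. The corresponding question for a single decision maker was studied by Chow and Tsitsiklis (1989, 1991), for the state space $S=[0,1]^n$ and Lipschitz continuous data. Let

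$$N=\frac1{(1-\alpha)\varepsilon}.$$

With finitely many controls and a mixing condition, a deterministic algorithm needs on the order of $N^{2n}$ evaluations of the data, and a proportional number of arithmetic operations is enough. Chow and Tsitsiklis also observed that techniques were lacking for proving lower bounds larger than the number of evaluations.

With several decision makers, such techniques become indispensable. Each player $p$ has a cost function $g_p$ and a cost-to-go function $J_p$. At every state $x$, the players' randomized actions must form an equilibrium of the one-stage game with costs

$$g_p(x,u)+\alpha\int_S J_p(y)P(y|x,u)\,dy, \tag{1.1}$$

and $J_p(x)$ must equal the resulting expected cost. This fixed point problem has no contraction property. We will see that $O(N^{2n})$ evaluations still suffice, so the difficulty lies in processing them.

We show that the total running time is governed by the exponent

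$$\theta=\frac{2n}{n+2}.$$

For fixed numbers of players and actions, under the Lipschitz and mixing assumptions, we prove the following.

(a) An $\varepsilon$-equilibrium can be computed in time $\exp(O(N^\theta\log^2N))$.

(b) Time $\exp(O(N^{\theta'}))$ is impossible for every $\theta'<\theta$, provided that the defining problem of the class PPAD requires nearly exponential randomized time (Hypothesis 2.1). This remains true when either $\alpha$ or $\varepsilon$ is held fixed.

For finite state spaces, computing stationary equilibria is known to be PPAD-complete, and it remains hard in several restricted settings (Deng *et al.*, 2023; Daskalakis *et al.*, 2023; Jin *et al.*, 2023; Farina *et al.*, 2026). For continuous state spaces, discretization (Whitt, 1980) followed by exhaustive search gives the exponent $n$, whereas $\theta<2$ in every dimension. Papadimitriou and Tsitsiklis (1986) used discrete complexity theory to show that certain continuous problems of decentralized control are intractable. We know of no earlier matching bounds for continuous-state games.

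The closest result in spirit is that of Rubinstein (2016), who showed under the exponential time hypothesis for PPAD that the algorithm of Lipton *et al.* (2003) for bimatrix games is essentially optimal. Like Rubinstein, we need a fixed point problem that stays hard when some of its conditions are violated, and we follow his plan of encoding the vertices of a locally computable graph. The statement we need (Theorem 4.2) is a weak form of the "PCP for PPAD" statement proposed by Babichenko *et al.* (2016), with a slowly vanishing error in place of a constant one. We prove it directly.

Section 2 defines the problem and the model of computation. Section 3 gives the algorithm. Section 4 contains the lower bound, which is our main result, and Section 5 discusses what remains open.

## 2. Problem Definition

Let $S=[0,1]^n$. There are $d$ players. Player $p$ has a finite action set $U_p$, and we let $U=U_1\times\cdots\times U_d$. The data are functions $g_p:S\times U\to\Re$ and $P:S\times S\times U\to\Re$. Let $K>0$ and $\rho\in(0,1)$ be constants.

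**Assumption 2.1.** For every $u\in U$ and every player $p$:

(a) $P(\cdot|x,u)$ is a probability density on $S$ for every $x$.

(b) $P(y|x,u)$ is Lipschitz continuous in $(y,x)$, with constant $K$ for the maximum norm.

(c) $g_p(x,u)$ is Lipschitz continuous in $x$ with constant $K$, and $|g_p(x,u)|\le K$.

**Assumption 2.2.** $\int_S\min_{x,u}P(y|x,u)\,dy\ge\rho$.

These are the smoothness and mixing conditions of Chow and Tsitsiklis (1989), specialized to finite action sets.

### Equilibria

A *stationary profile* $\pi$ assigns to each player $p$ and state $x$ a probability distribution $\pi_p(x)$ on $U_p$, in a Borel measurable way. The players randomize independently, and functions of $u$ are extended to randomized actions by taking expectations. The cost of player $p$ is

$$J_p^\pi(x)=E\Big[\sum_{t=0}^\infty\alpha^tg_p(x_t,u_t)\,\Big|\,x_0=x\Big].$$

We call $\pi$ an *$\varepsilon$-equilibrium* if there is no initial state from which a player can lower his cost by more than $\varepsilon$ by changing to another, possibly history-dependent, policy.

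### Model of Computation

An algorithm is a Turing machine with an oracle that returns the values of $P$ and $g_p$ at a rational point, to a requested precision. It receives rational numbers $\alpha\in[1/2,1)$ and $\varepsilon\in(0,1]$, written with $O(\log N)$ digits. It outputs a partition of $S$ into boxes with rational corners, and rational randomized actions for each box. The output must be an $\varepsilon$-equilibrium, with probability at least $2/3$ if the algorithm is randomized. Constants in the $O(\cdot)$ notation may depend on $n,d,|U|,K,\rho$.

The class PPAD (Papadimitriou, 1994) is defined by the following problem, called *End-of-Line*. An instance consists of Boolean circuits $C^+,C^-:\{0,1\}^k\to\{0,1\}^k$ such that $C^-(0)=0\ne C^+(0)$. Its size $\ell$ is the total number of gates, including inputs. A solution is a string $z$ such that $C^-(C^+(z))\ne z$, or a string $z\ne0$ such that $C^+(C^-(z))\ne z$.

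**Hypothesis 2.1.** There is no $c>0$ for which a randomized algorithm solves End-of-Line in time $\exp(O(\ell^{1-c}))$.

This is the exponential time hypothesis for PPAD of Babichenko *et al.* (2016), with a weaker time bound, stated for randomized algorithms. It is used only in Corollary 4.1.

## 3. Upper Bounds

The algorithm guesses the integral in (1.1) from a short description, obtained by sampling as in Lipton *et al.* (2003). We sample only the part of the integral that a coarse grid misses, a standard device in the Monte Carlo solution of integral equations (Heinrich and Mathé, 1993). A guess is tested by linear programming, after the set of one-stage equilibria has been convexified as in Nowak and Raghavan (1992).

**THEOREM 3.1** (upper bound). *Under Assumptions 2.1 and 2.2, a deterministic algorithm computes an $\varepsilon$-equilibrium with $O(N^{2n})$ queries, in time $\exp(O(N^\theta\log^2N))$. Under Assumption 2.1 alone, the same holds with $N$ replaced by $1/((1-\alpha)^2\varepsilon)$.*

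*Proof.* Let $L=1$ if Assumption 2.2 is in force, and $L=1/(1-\alpha)$ otherwise. Let $h$ be a power of $1/2$ of order $(1-\alpha)\varepsilon/L$, with a sufficiently small constant of proportionality.

Partition $S$ into cubes of side $h$. By evaluating the data at the centers, rounding, and normalizing, we obtain costs $g_p^h$ and a transition density $P^h$ that are constant on cubes and within $O(h)$ of $g_p$ and $P$. This takes $O(h^{-2n})$ queries, and no others are made.

Every finite discounted stochastic game has a stationary equilibrium (Fink, 1964). Let $\pi^h$ be one for the discretized game, with cost functions $V_p^h$. These functions are of size $O(1/(1-\alpha))=O(1/h)$. Their span (maximum minus minimum) is $O(L)$. Indeed, under Assumption 2.2 we have $\int\min_{x,u}P^h\,dy\ge\rho/2$, so that

$$\operatorname{span}V_p^h\le O(1)+(1-\rho/2)\operatorname{span}V_p^h.$$

**LEMMA 3.1.** *In time $\exp(O(h^{-\theta}\log^2(1/h)))$ one can list functions $w(x,u)$, constant on cubes and of span $O(L)$, such that each function $\int V_p^h(y)P^h(y|x,u)\,dy$ is uniformly within $O(Lh)$ of a member of the list.*

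*Proof.* Let $\delta\ge h$ be a power of $1/2$ of order $h^{2/(n+2)}$. Let a bar denote averaging in $y$ over cubes of side $\delta$, and let $R=P^h-\bar P^h$. Then $|R|=O(\delta)$ and $\int R\,dy=0$. For $V=V_p^h$, we have

$$\int VP^h\,dy=\int\bar V\bar P^h\,dy+\int(V(y)-V(0))R(y|x,u)\,dy.$$

The first term is determined within $h$ by the $\delta^{-n}$ values of $\bar V$, rounded to multiples of $h$.

The second integrand is $O(L\delta)$. Estimate its integral using $k=\lceil\delta^{-n}\log(1/h)\rceil$ independent uniform points. There are $O(h^{-n})$ distinct pairs $(x,u)$. By Hoeffding's inequality and a union bound, some choice of points gives an error of

$$O\Big(L\delta\sqrt{\log(1/h)/k}\Big)=O(L\delta^{1+n/2})=O(Lh)$$

for all pairs at once. For each point $y$, record its $h$-cube and the value $V(y)-V(0)$, rounded to a multiple of $h$.

The entire description has $O(k\log(1/h))=O(h^{-\theta}\log^2(1/h))$ bits. We list the functions given by all such descriptions and discard those whose span is too large. Q.E.D.

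For each tuple $(w_1,\dots,w_d)$ from the list, let $f_p=g_p^h+\alpha w_p$. Let $C$ be a large constant. For each cube $x$, let $\mathcal E(x)$ be the set of $CLh$-equilibria $\nu$ of the one-stage game $(f_p(x,\cdot))_p$ whose probabilities are multiples of $h$. We look for probability vectors $(\lambda_{x\nu})_{\nu\in\mathcal E(x)}$ such that

$$\Big|\int_S\sum_{\nu\in\mathcal E(y)}\lambda_{y\nu}f_p(y,\nu)\,P^h(y|x,u)\,dy-w_p(x,u)\Big|\le CLh,\qquad\forall p,x,u. \tag{3.1}$$

This is a linear program of size polynomial in $1/h$.

The program is feasible for the tuple supplied by Lemma 3.1. To see this, round $\pi^h(x)$ to multiples of $h$. The resulting $\nu$ belongs to $\mathcal E(x)$ and satisfies $f_p(x,\nu)=V_p^h(x)+O(Lh)$, so we may give it weight one.

Now take any feasible solution, for any tuple. Cut each cube $x$ into slabs of relative volumes $\lambda_{x\nu}$, and let $\pi$ prescribe $\nu$ on the corresponding slab. The function $V_p(x)=f_p(x,\pi(x))$ has span $O(L)$, and $\int V_pP^h\,dy$ is the integral in (3.1). Since $P-P^h$ is $O(h)$ and integrates to zero, we obtain

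$$Q_p(x,u):=g_p(x,u)+\alpha\int V_p(y)P(y|x,u)\,dy=f_p(x,u)+O(Lh).$$

Hence $Q_p(x,\pi(x))\le V_p(x)+O(Lh)$, while every unilateral change of action by player $p$ gives a value of $Q_p$ at least $V_p(x)-O(Lh)$. Iterating these inequalities shows that $J_p^\pi\le V_p+O(Lh/(1-\alpha))$, and that every alternative policy costs at least $V_p-O(Lh/(1-\alpha))$. By the choice of $h$, the profile $\pi$ is an $\varepsilon$-equilibrium. Q.E.D.

## 4. Lower Bounds

**THEOREM 4.1** (reduction under Assumptions 2.1 and 2.2). *Fix $n\ge1$, $K>0$, $\rho\in(0,1)$, and $\tau>0$. There is a randomized polynomial-time procedure that takes a rational $\alpha\in[1/2,1)$ and an End-of-Line instance of sufficiently large size $\ell$, and constructs a game with the following properties.*

(a) *There are two players with two actions each, Assumptions 2.1 and 2.2 hold, and the data can be evaluated in polynomial time.*

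(b) *With probability at least $3/4$, a solution of the instance can be computed in polynomial time from every $\varepsilon$-equilibrium, given in the format of Section 2, for which $N\ge\ell^{1/\theta+\tau}$.*

**COROLLARY 4.1** (lower bound). *Suppose that Hypothesis 2.1 holds, and let $\theta'<\theta$. For every $n,K,\rho$, no deterministic or randomized algorithm solves all two-player, two-action games satisfying Assumptions 2.1 and 2.2 in time $\exp(O(N^{\theta'}))$. This remains true if either $\alpha$ or $\varepsilon$ is fixed at any admissible value.*

*Proof.* Choose $\tau$ so that $\theta'(1/\theta+\tau)<1$, and choose the free parameter so that $N=\lceil\ell^{1/\theta+\tau}\rceil$. Such an algorithm, combined with Theorem 4.1, solves End-of-Line with probability at least $1/2$ in time $\exp(O(\ell^{1-c}))$ for some $c>0$. Solutions can be checked, so repetition raises the success probability. Q.E.D.

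The proof of Theorem 4.1 rests on the following observation. Divide $S$ into $M$ cubes. A Lipschitz density can contain an arbitrary matrix with entries of size $M^{-1/2}$, whose action is then attenuated by the factor $M^{-1/2-1/n}=M^{-1/\theta}$. Such a matrix can be orthogonal, and can therefore carry $M$ separate signals. However, it carries them accurately only on average, and a few may be completely wrong. We therefore first construct a hard problem that tolerates such errors. We then make all of its coefficients small, and finally embed it in a game.

### Threshold Networks

A *network* with $M$ gates consists of a rational $M\times M$ matrix $W$ and a rational vector $b$. An *assignment* is a vector $a\in[-1,1]^M$. Its *signals* are $s=Wa+b$, and its *defect* is

$$D(a)=\sum_{i=1}^M(|s_i|-a_is_i)=\sum_{i=1}^M|s_i|\,|a_i-\operatorname{sign}s_i|, \tag{4.1}$$

with $\operatorname{sign}0=1$. Replacing $s$ by $s'$ changes this sum by at most $2\|s-s'\|_1$.

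**THEOREM 4.2.** *For every $\tau>0$, an End-of-Line instance of sufficiently large size $\ell$ can be converted in polynomial time into a network with $\ell\le M\le\ell^{1+\tau}$ gates such that:*

(a) *The absolute row and column sums of $W$, and the numbers $|b_i|$, are at most $\ell^\tau$.*

(b) *A solution of the instance can be computed in polynomial time from any rational assignment with defect at most $\ell^{1-\tau}$.*

*Proof.* The proof has five steps.

**Step 1: A graph with shallow circuits.** For $z\in\{0,1\}^k$ and $-\ell\le j\le\ell$, let $[z,j]$ be a string containing $z$, $j$, and a list of $\ell$ bits. If $j\ge0$, the list holds the first $j$ gate values in the evaluation of $C^-(C^+(z))$, followed by zeros. If $j\le0$, it holds the first $|j|$ gate values in the evaluation of $C^+(C^-(z))$, followed by zeros.

These strings are the *vertices* of a graph. Its arcs are $[z,j]\to[z,j+1]$ for $j<\ell$, and $[z,\ell]\to[z',-\ell]$ whenever $C^+(z)=z'$ and $C^-(z')=z$. A vertex $v$ has at most one successor $v^+$ and one predecessor $v^-$. If either is missing, the corresponding symbol denotes $v$ itself.

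The vertex $v_0=[0,-\ell]$ has a successor and no predecessor. Any other vertex that lacks a successor or a predecessor is called an *endpoint*. Every endpoint contains a solution of the instance.

A string can be recognized as a vertex by checking each gate separately. Along an arc, the list either changes in one position or is rearranged in a fixed way. Thus vertices can be recognized, and $v^\pm$ computed, by circuits of size $\ell(\log\ell)^{O(1)}$ and depth $(\log\ell)^{O(1)}$.

**Step 2: Modules.** Fix a large integer $m$. Let $h$ be the least integer such that $h^m$ is at least the length of a vertex, and let $q$ be the power of two with $8h\le q<16h$. Then $q^m\ge\ell$, and $q^m/\ell$ is bounded in terms of $m$.

A quantity is *moderate* if it is at most $C_mq^C$, where $C$ does not depend on $m$. Fixed powers of $\log\ell$ are moderate. By taking first $m$ and then $\ell$ large, we can make all moderate quantities below smaller than $\ell^\tau$.

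We use a resolution $\zeta$, where $1/\zeta$ is a moderate integer chosen after all other thresholds in Steps 3–5. A quantity is *negligible* if it is bounded by $\zeta$ times a moderate factor independent of $\zeta$. We write $\approx$ for equality up to a negligible error.

A *wire* is an average of gate values. A gate is *sound*, at tolerance $\gamma$, if $|s_i|\le\gamma$ or $|a_i-\operatorname{sign}s_i|\le\gamma$. The next lemma is the averaging device of Daskalakis *et al.* (2009) and Chen *et al.* (2009).

**LEMMA 4.1.** *Let $\chi:[-1,1]^k\to[-1,1]$, with $k$ moderate, be computable within $\zeta/2$ by Boolean circuits of moderate size at rational points of moderate length. There is a subnetwork with a moderate number of gates, $k$ input wires, and one output wire, and a tolerance $\gamma$ with $1/\gamma$ moderate, with the following property. If all its gates are sound and its input is $z$, then its output is within $2\zeta$ of the convex hull of*

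$$\{\chi(z'):\|z'-z\|_\infty\le\zeta\}.$$

*Proof.* Use $R=4k/\zeta$ copies, indexed by $c=0,\dots,R-1$, and let $\gamma=\zeta/(4R)$. Copy $c$ has gates with signals $z_i-(j+c/R)\zeta$, for all $i$ and all integers $|j|\le1+1/\zeta$. The thresholds are $4\gamma$ apart, so each input is within $\gamma$ of at most one of them. In all but $k$ copies, every comparison is therefore answered correctly, within $\gamma$ of $\pm1$. These answers determine a point $z'$ within $\zeta$ of $z$.

A sound gate with signal $1-a_i-a_j$ computes NAND on such values, again within $\gamma$. Each copy uses these gates to evaluate $\chi(z')$ and to express the result, within $\zeta$, as the mean of $2/\zeta$ signs. The output wire is the mean over all copies. Its error is at most $\zeta+\gamma+2k/R\le2\zeta$. Q.E.D.

We call this subnetwork a *module*, and say that it is *correct* if the conclusion of the lemma holds. If $\chi$ has a moderate Lipschitz constant independent of $\zeta$, a correct module evaluates $\chi$ with negligible error.

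The number of modules will be $q^m$ times a moderate factor. Each input of a module is either the output of a module or one of six *global averages*, each of which is the mean of at least $q^m$ outputs. Each output is read directly by a moderate number of modules. The bound on $M$ and part (a) follow.

Use the smallest of the tolerances $\gamma$ for all modules. A gate that is not sound contributes more than $\gamma^2$ to (4.1). For large $m$ and $\ell$ we have $\ell^{1-\tau}\le\gamma^2\zeta q^m$. We may therefore fix, for the rest of the proof, an assignment in which *at most $\zeta q^m$ modules are incorrect*.

**Step 3: Computing with encoded data.** This step adapts the coded computation of Spielman (1996). Let $\mathbb F$ be the field with $q$ elements, and let $H\subset\mathbb F$ have $h$ elements. A *message* is a function $v:H^m\to\mathbb F$. Vertices, padded with zeros, are regarded as messages. The *codeword* of $v$ is its polynomial extension to $\mathbb F^m$, of degree less than $h$ in each variable. Distinct codewords differ on at least a fraction $(7/8)^m$ of the points.

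Write each field element as $\log_2q$ signs, and let $E(v)$ be the resulting array for the codeword of $v$. A *word* is an array of wires of the same shape. For arrays, $|\cdot|$ denotes the mean absolute value of the entries. Thus

$$|E(v)-E(v')|\ge\Delta:=2^{-m}/\log_2q,\qquad v\ne v'. \tag{4.2}$$

A word is *right* at a point, for a given function on $\mathbb F^m$, if its wires there are within $3/4$ of the corresponding signs. It *decodes to* $v$ if it is wrong for the codeword of $v$ on a fraction less than $8^{-m}$ of the points. There is at most one such $v$.

**LEMMA 4.2.** *Let $\Phi$ be a map on messages, computed by an arithmetic circuit over $\mathbb F$ of size $h^m(\log\ell)^{O(1)}$ and depth $(\log\ell)^{O(1)}$. With $q^m$ times a moderate number of modules, one can compute from a word $\xi$ a word $\xi'$ such that $\xi'\approx E(\Phi(v))$ whenever $\xi$ decodes to $v$.*

*Proof.* A *line operation* acts on all lines parallel to one coordinate axis. On each line, it reads the signs of the wires and finds the polynomial of degree less than $2h$ that agrees with them at more than $3/4$ of the points, using zero if there is none. It then applies a fixed linear map to this polynomial and writes the result. This is Reed–Solomon decoding, which has circuits of size polynomial in $q$, so one module per output wire suffices. Suppose that the input represents a polynomial of degree less than $2h$ in each variable and is wrong on a fraction $e$ of the points. Then the output is wrong on a fraction at most $4e+\zeta$.

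*Cleaning* consists of line operations along axes $1,\dots,m$, each with the identity map. We claim that it reduces any error fraction $e<8^{-m}$ to at most $8^m\zeta$. Let $A_0$ be the initial set of wrong points, and let $B_0$ be empty. Let $A_i$ be the union of the lines along axis $i$ that have at least $1/8$ of their points in $A_{i-1}$. Define $B_i$ in the same way from $B_{i-1}$, and add the points written by incorrect modules.

A line with less than $1/8$ of its points in each set is decoded correctly. Hence, after $i$ operations, all wires outside $A_i\cup B_i$ are within $2\zeta$ of their proper values. Membership in $A_i$ does not depend on the first $i$ coordinates, and its density is at most $8^ie$. Therefore $A_m$ is empty. The density of $B_m$ is at most $8^m\zeta$, which proves the claim.

We clean $\xi$ first, and maintain the error bound $8^m\zeta$ through the following operations on messages.

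(i) *Pointwise sum or product.* Apply the operation at each point of $\mathbb F^m$. Restore the degrees by $m$ line operations, each of which restricts to $H$ and interpolates.

(ii) *A permutation that changes only coordinate $i$.* The new message has the form

$$\sum_{c\in H}I_c(y)\,v(y_1,\dots,y_{i-1},c,y_{i+1},\dots,y_m),$$

where the $I_c$ are fixed indicator functions. Each substitution of $c$ is a line operation. Form the sum pointwise, using the codewords of the $I_c$, and restore the degrees.

In both cases the resulting error fraction is negligible, hence less than $8^{-m}$, and a cleaning restores the bound. Thus errors do not accumulate. Every permutation of $H^m$ is a product of $2m-1$ permutations of type (ii), which can be found in polynomial time by bipartite edge coloring (Beneš, 1965).

Finally, modify the circuit so that each gate is used at most twice. This multiplies its size by a constant and its depth by $O(\log\ell)$. Divide the gates into $(\log\ell)^{O(1)}$ groups of at most $h^m$ gates of equal depth and type, and regard the values of a group as a message. The first operands of a group can be collected by adding a fixed message and, for each earlier group, two permuted copies multiplied by fixed indicator functions. The same holds for the second operands and for the outputs. Thus a moderate number of operations (i) and (ii) evaluates $\Phi$. Q.E.D.

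The lemma applies to the circuits of Step 1. Boolean operations are arithmetic operations in $\mathbb F$, and $(c^2+c)^{q-1}$ tests whether a field element $c$ is a bit.

**Step 4: Testing a word.** We use the axis-parallel line test, which goes back to Babai *et al.* (1991).

**LEMMA 4.3.** *There are positive numbers $T_0,r_0$, with moderate reciprocals and independent of $\zeta$, and a global average $T$ computed from a word $\xi$, such that:*

(a) *If $T\le2T_0$, then $\xi$ decodes to some message.*

(b) *If $|\xi-E(v)|\le r_0$, then $\xi$ decodes to $v$ and $T\le T_0$.*

*Proof.* For $f:\mathbb F^m\to\mathbb F$, call a line *bad* if $f$ is not a polynomial of degree less than $h$ on it. Let $e(f)$ be the sum, over the axes, of the fraction of bad lines. We first show that, for some $c_m>0$, the inequality $e(f)\le c_m/q$ implies that $f$ differs from a codeword on a fraction at most $9^me(f)$ of the points.

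This is clear for $m=1$. For the induction step, write $e=e(f)$ and consider the slices obtained by fixing the first coordinate. At least $3/4$ of them have $e(\cdot)\le4e$; call these *good*. Each good slice differs from a codeword on a fraction at most $e'=4\cdot9^{m-1}e$. Interpolate the codewords of $h$ good slices to obtain a codeword $\hat f$.

Then $f=\hat f$ on all but a fraction $e+he'$ of the lines along the first axis. If $c_m$ is small, we have $e+(h+1)e'<(7/8)^{m-1}$, so $\hat f$ coincides with the nearby codeword on every good slice. Consider a line along the first axis that is not bad but on which $f\ne\hat f$. The two functions differ on at least $7/8$ of it, so at least half of its points are disagreements in good slices. The fraction of such lines is therefore at most $2e'$. The distance from $f$ to $\hat f$ is at most $e+2e'\le9^me$, as claimed.

For each point and axis, we now use a module that reads the line through that point. Its function $\chi$ is zero if all wires are within $1/2$ of the signs representing some polynomial of degree less than $h$, and is one otherwise. Let $T$ be the mean of the outputs, and let $f$ be given by the signs of $\xi$.

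A correct module outputs at least $1-2\zeta$ if its line is bad for $f$ or contains a wire of absolute value less than $1/4$. Part (a) follows when $T_0$ is a sufficiently small multiple of $1/q$, depending on $m$. Under the hypothesis of (b), the fraction of lines containing a wire farther than $1/4$ from $E(v)$ is at most $4r_0q\log_2q$. On the other lines, a correct module outputs at most $2\zeta$. Part (b) follows by taking $r_0$ small enough. Q.E.D.

**Step 5: Closing the loop.** The network maintains a pair of words $\xi=(\xi_1,\xi_2)$ and a complex number $t$, whose real and imaginary parts are global averages. For pairs, let $|\xi|=|\xi_1|+|\xi_2|$. Let $\lambda$ be the point of $[0,1]$ nearest to $1/2-2\operatorname{Re}t$, and define

$$\begin{aligned}X_1(v)&=\big(E(v),\ (1-\lambda)E(v)+\lambda E(v^+)\big),\\ X_2(v)&=\big((1-\lambda)E(v)+\lambda E(v^-),\ E(v)\big),\qquad X_0=X_1(v_0).\end{aligned}$$

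We have

$$X_1(v)=X_2(v)\ \text{ if }\lambda=0,\qquad X_1(v)=X_2(v^+)\ \text{ if }\lambda=1\text{ and }v\text{ has a successor}. \tag{4.3}$$

We will use $X_1$ in the upper half-plane and $X_2$ in the lower one, so that a counterclockwise turn of $t$ advances one arc. As in Hirsch *et al.* (1989), the motion will be forward on the path and backward at a small distance from it.

A message is *admissible for 1* if it is a vertex, and *admissible for 2* if it is a vertex other than $v_0$. Let $r=\Delta/100$ and $r'=\min\{r,r_0\}/4$; note that $r\le1/600$. For $j=1,2$, let $T_j$ be the test of Lemma 4.3 applied to $\xi_j$. Using Lemma 4.2, we compute a pair $Y_j$ such that, whenever $\xi_j$ decodes to a message $v_j$,

$$Y_j\approx X_j(v_j)\ \text{ if }v_j\text{ is admissible for }j,\qquad|\xi-Y_j|>2r\ \text{ otherwise}.$$

To obtain the second property, let the circuit for component $j$ of $Y_j$ add the constant message 1 to an inadmissible input. This changes its codeword at every point.

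Let $\operatorname{cut}(z)$ equal 1 for $z\le1$, equal 0 for $z\ge2$, and be linear in between. Define

$$d_j=|\xi-Y_j|+(1/2-|t|)_+,\qquad e_1=(-\operatorname{Im}t)_+,\qquad e_2=(\operatorname{Im}t)_+,$$

$$\eta_j=\operatorname{cut}(T_j/T_0)\operatorname{cut}(d_j/r)\operatorname{cut}(e_j/r),\qquad\beta_j=\tfrac12\operatorname{cut}(d_j/r')-\tfrac14.$$

Let $w_1=\eta_1$, $w_2=(1-\eta_1)\eta_2$, and $w=1-w_1-w_2$. The modules that write $\xi$ and $t$ evaluate the right-hand sides of

$$\xi\approx wX_0+w_1Y_1+w_2Y_2,\qquad t\approx w\,\mathrm i+\big(w_1\mathrm e^{\mathrm i\beta_1}+w_2\mathrm e^{\mathrm i\beta_2}\big)\frac{t}{\max\{|t|,1/4\}}. \tag{4.4}$$

We use one module for each wire of $\xi$, and $q^m$ modules for each part of $t$. The distances $|\xi-Y_j|$ are supplied, after scaling, by the last two global averages. All these functions have moderate Lipschitz constants independent of $\zeta$, so our assignment satisfies (4.4). This completes the network.

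Call $j$ *active* if $\eta_j>0$. In that case $\xi_j$ decodes to an admissible $v_j$, and we have $d_j<2r$, $e_j<2r$, and $|t|>1/2-2r$.

**LEMMA 4.4.** *There is an active $j$ for which $v_j$ is an endpoint.*

*Proof.* We use two consequences of the definitions and of Lemma 4.3.

(A) If $v$ is admissible for $j$, $e_j=0$, and $|\xi-X_j(v)|+(1/2-|t|)_+\le3r'$, then $\eta_j=1$ and hence $w=0$.

(B) If $|t|>1/2-2r$ and $|\operatorname{Im}t|<2r$, then $|\operatorname{Re}t|\ge1/4$ and hence $\lambda\in\{0,1\}$.

If neither index is active, then $w=1$, $\xi\approx X_1(v_0)$, and $t\approx\mathrm i$. This contradicts (A). If both are active, then (B) shows that $X_1(v_1)$ and $X_2(v_2)$ are pairs of encoded messages. Their distance is less than $5r$, so they are equal by (4.2).

Fix an active $j$, and suppose that $v=v_j$ is not an endpoint. Write $t=|t|\mathrm e^{\mathrm i\varphi}$, and let

$$X=X_j(v),\qquad d^*=|\xi-X|+(1/2-|t|)_+,\qquad\beta=\tfrac12\operatorname{cut}(d^*/r')-\tfrac14.$$

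Whether one or both indices are active, (4.4) gives

$$\xi\approx wX_0+(1-w)X,\qquad t\approx w\,\mathrm i+(1-w)\mathrm e^{\mathrm i(\varphi+\beta)}. \tag{4.5}$$

Multiplying the second relation by $\mathrm e^{-\mathrm i\varphi}$ and taking imaginary parts, we obtain

$$w\cos\varphi+(1-w)\sin\beta\approx0. \tag{4.6}$$

*Case 1: $v=v_0$.* Then $j=1$ and $X=X_0$, so $\xi\approx X$. Since $\operatorname{Im}t>-2r$, the angle between $\mathrm i$ and $\mathrm e^{\mathrm i(\varphi+\beta)}$ is less than $\pi/2+0.26$. Their convex combinations have modulus greater than $0.6$. Hence $d^*\approx0$ and $\beta=1/4$, and (4.6) shows that $w\ne0$.

By (A), we must have $e_1>0$, so $-2r<\operatorname{Im}t<0$. Then $|\cos\varphi|>1/2$, and (4.6) forces $\cos\varphi<0$. By (B), $\lambda=1$. Thus $X=X_2(v_0^+)$ and $e_2=0$. Now (A) gives $w=0$, a contradiction.

*Case 2: $v\ne v_0$ and $d^*\le2r'$.* If $e_j=0$, then (A) gives $w=0$. Otherwise (B) applies, and the other index $j'$ has $e_{j'}=0$. Since $v$ has both neighbors, (4.3) shows that $X=X_{j'}(v')$ for some $v'\in\{v,v^+,v^-\}$ that is admissible for $j'$. So again $w=0$. Then (4.5) gives $d^*\approx0$ and $\beta=1/4$, which contradicts (4.6).

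*Case 3: $v\ne v_0$ and $d^*>2r'$.* Here $\beta=-1/4$. Equation (4.6) gives $w\ge1/6$, and shows that $\cos\varphi$ is nonnegative up to a negligible error. Hence $\lambda\le2/3$. Since $\xi-X\approx w(X_0-X)$ and $d_j<2r$, we have $|X_0-X|\le13r$.

On the other hand, component $j$ of $X$ is $E(v)$, while component $j$ of $X_0$ is a convex combination of sign arrays that gives weight at least $1/3$ to $E(v_0)$. The distance from a fixed sign array is an affine function on the cube. Therefore $|X_0-X|\ge\Delta/3>13r$, a contradiction. Q.E.D.

Given the assignment, we clean $\xi_1$ and $\xi_2$ exactly and test the two resulting messages. By Lemma 4.4, one of them is an endpoint. This proves Theorem 4.2. Q.E.D.

### Networks with Small Coefficients

A network is *bipartite* if its gates are divided into sets $I_1,I_2$ such that $W_{ij}=0$ whenever $i$ and $j$ lie in the same set. We now pass all signals through Hadamard matrices with random signs, a transformation used by Ailon and Chazelle (2009) to spread a vector over its coordinates.

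**LEMMA 4.5.** *For every $\tau>0$, there is a randomized polynomial-time version of the construction in Theorem 4.2 that produces a bipartite network with $\ell\le M\le\ell^{1+\tau}$ gates and*

$$|W_{ij}|\le\ell^\tau/\sqrt M,\qquad\|W\|_2\le\ell^\tau,\qquad|b_i|\le\ell^\tau.$$

*With probability at least $3/4$, this network has property (b) of that theorem.*

*Proof.* Let $\omega=\ell^{\tau/20}$, and take the network $(W,b)$ of Theorem 4.2 with parameter $\tau/20$. Its row and column sums give $\|W\|_2\le\omega$. Add isolated gates so that its size $M$ is a power of four, with $M\le4\ell\omega$. Let $\Lambda=\lceil\omega^4\rceil$.

Let $\mathsf H$ be the orthogonal Hadamard matrix with entries $\pm M^{-1/2}$. Form $G$ by stacking $\Lambda^2$ matrices $\mathsf H\Sigma_k$, where the $\Sigma_k$ are diagonal matrices of independent uniform signs. Then $G^{\mathsf T}G=\Lambda^2I$. Let $\operatorname{clip}$ denote truncation of each coordinate to $[-\Lambda,\Lambda]$. We claim that, with probability at least $3/4$,

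$$\|Ga-\operatorname{clip}(Ga)\|_2\le11\sqrt M,\qquad\forall a\in[-1,1]^M. \tag{4.7}$$

The left side is convex in $a$, so it suffices to consider sign vectors $a$. For such a vector, each coordinate of $Ga$ has fourth moment at most 3. The left side therefore has mean square at most $3M$ and median at most $3\sqrt M$. It is also a convex function of the random signs, with Euclidean Lipschitz constant 1. Such a function exceeds its median by $z$ with probability at most $4\exp(-z^2/16)$ (Talagrand, 1988). Taking $z=8\sqrt M$ and summing over the $2^M$ sign vectors proves the claim.

Keep the original gates $a$. For each row $j$ of $G$ and each $k=1,\dots,\Lambda^2$, add a gate $c_{jk}$ with signal

$$(Ga)_j+\Lambda-(2k-1)/\Lambda.$$

Let $y_j=\Lambda^{-1}\sum_kc_{jk}$, and replace the signals of the original gates by $b+\Lambda^{-2}WG^{\mathsf T}y$. The new network is bipartite and has $M(1+\Lambda^4)$ gates. Its entries are at most $\omega/\sqrt M$ in absolute value, its matrix norm is at most $\Lambda^2$, and its biases are at most $\Lambda$. These imply the stated bounds for large $\ell$.

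Consider an assignment with defect at most $\ell^{1-\tau}\le M/\Lambda$, and let $D_j$ be the contribution of the gates $c_{jk}$ for a given $j$. If all these gates equaled the signs of their signals, then $y_j$ would be within $1/\Lambda$ of $\operatorname{clip}(Ga)_j$. At most one of the signals has absolute value less than $1/\Lambda$. By (4.1),

$$|y_j-\operatorname{clip}(Ga)_j|\le3/\Lambda+\min\{D_j,2\Lambda\}.$$

The sum of the squares is at most $18M+4\Lambda\sum_jD_j\le22M$. Together with (4.7), this gives $\|y-Ga\|_2\le16\sqrt M$, and hence

$$\|\Lambda^{-2}WG^{\mathsf T}y-Wa\|_2\le16\omega\sqrt M/\Lambda.$$

The defect of $a$ in the original network is therefore at most $(1+32\omega)M/\Lambda\le\ell/\omega$, for large $\ell$. Theorem 4.2 now provides a solution. Q.E.D.

### Construction of the Game

*Proof of Theorem 4.1.* Apply Lemma 4.5 with parameter $\tau'=\min\{\tau,1\}/6$, and write $\omega=\ell^{\tau'}$. Let $p(i)\in\{1,2\}$ indicate the set containing gate $i$. For a player $p$, let $p'$ be the other player.

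Partition $S$ into cubes of side $\delta=1/\lceil M^{1/n}\rceil$, and assign a different cube to each gate. Consider the piecewise linear function on $[0,1]$ with values $0,1,0,-1,0$ at the multiples of $1/4$. Take its product over the $n$ coordinates, and let $\psi_i$ be the copy of this product on cube $i$, extended by zero. Then $|\psi_i|\le1$, its Lipschitz constant is at most $4n/\delta$, and

$$\int\psi_i=0,\qquad\int|\psi_i|=\mu:=(\delta/2)^n.$$

Fix a positive rational $c\le\frac12\min\{K,1-\rho\}$. Choose a rational $\kappa$ between $c\delta\sqrt M/(16n\omega)$ and twice that number. Let $\sigma=\alpha\kappa\mu$, so that

$$\mu=\Theta(1/M),\qquad\sigma=\Theta(M^{-1/\theta}/\omega). \tag{4.8}$$

Both action sets are $\{-1,1\}$, and we define

$$P(y|x,u)=1+\kappa\sum_{i,j}u_{p(i)}W_{ij}\psi_i(x)\psi_j(y),$$

$$g_p(x,u)=-c\Big[u_{p'}+\sigma u_p\sum_{i\in I_p}b_i\psi_i(x)\Big].$$

We check the assumptions. The supports of the terms in each sum have disjoint interiors. Hence $P$ has Lipschitz constant at most $c$, and $|P-1|\le c$. It integrates to one and is at least $\max\{\rho,1/2\}$. Since $\sigma\omega\le\delta/(4n)$, the function $g_p$ has Lipschitz constant at most $c$, and $|g_p|\le2c$. This proves part (a).

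Let $\pi$ be an $\varepsilon$-equilibrium, and let $\bar u_p(x)$ be the expected action of player $p$. Define an assignment by

$$a_i=\frac1\mu\int_S\bar u_{p(i)}(x)\psi_i(x)\,dx.$$

It can be computed exactly, in polynomial time, from the description of $\pi$. We estimate its defect.

Fix $p$ and write $J=J_p^\pi$. Since $P\ge1/2$, we have $\operatorname{span}J\le4c+\frac12\operatorname{span}J$. Therefore the numbers $z_j=-(c\mu)^{-1}\int\psi_jJ$ satisfy $|z_j|\le4$. The one-stage cost (1.1) of player $p$ is

$$Q(x,u)=\alpha\int J-c\Big[u_{p'}+\sigma u_p\sum_{i\in I_p}b_i\psi_i(x)+\sigma\sum_iu_{p(i)}(Wz)_i\psi_i(x)\Big]. \tag{4.9}$$

This is affine in $u$, and $J(x)=Q(x,\bar u(x))$. Integrating against $\psi_j$ gives

$$|z_j-a_j|\le\sigma|(Wz)_j|,\qquad j\in I_{p'}.$$

For $i\in I_p$, let $\tilde s_i=b_i+(Wz)_i$. Since the network is bipartite, this depends only on the coordinates of $z$ in $I_{p'}$. With $s=Wa+b$, we obtain

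$$\sum_{i\in I_p}|\tilde s_i-s_i|\le\sqrt M\,\omega\,\sigma\|Wz\|_2\le4\sigma\omega^2M. \tag{4.10}$$

Let $R(x)\ge0$ be the amount by which player $p$ can lower $Q(x,\bar u(x))$ by changing his action. On cube $i\in I_p$, Eq. (4.9) gives $R=c\sigma(|\tilde s_i\psi_i|-\bar u_p\tilde s_i\psi_i)$, and $R$ vanishes elsewhere. Hence

$$\int_SR=c\sigma\mu\sum_{i\in I_p}(|\tilde s_i|-a_i\tilde s_i). \tag{4.11}$$

Suppose that the player makes this change at every state. His cost decreases by $E\sum_t\alpha^tR(x_t)$, with the expectation taken under the new policy. For $t\ge1$, the density of $x_t$ is at least $1/2$. It follows that

$$\varepsilon\ge\frac{\alpha}{2(1-\alpha)}\int_SR,\qquad\text{and so}\qquad\int_SR\le\frac4N. \tag{4.12}$$

Combining (4.10)–(4.12) for the two players, and using (4.8), we conclude that

$$D(a)\le\frac8{c\sigma\mu N}+16\sigma\omega^2M=O\Big(\frac{\omega M^{1+1/\theta}}N+\omega\sqrt M\Big).$$

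We have $M\le\ell\omega$, $1/\theta\le3/2$, and $N\ge\ell^{1/\theta+\tau}$. The right side is therefore $O(\omega^{7/2}\ell^{1-\tau}+\omega^{3/2}\ell^{1/2})$, which is at most $\ell/\omega$ for large $\ell$. Lemma 4.5 now yields a solution of the End-of-Line instance. Q.E.D.

### Remarks

1. Inequality (4.12) uses the equilibrium property at only one initial state, which may be arbitrary. Thus Corollary 4.1 also holds for stationary profiles that are required to be $\varepsilon$-equilibria only from a prescribed initial state.

2. The data of the constructed game are affine in $(u_1,u_2)$, and the proof uses only the expected actions. It therefore applies unchanged when the actions at a state may be correlated, that is, to stationary coarse correlated equilibria.

## 5. Discussion

Under Assumptions 2.1 and 2.2 and Hypothesis 2.1, the infimum of the exponents $\theta'$ for which equilibria can be computed in time $\exp(O(N^{\theta'}))$ is exactly $2n/(n+2)$. The number of queries remains $O(N^{2n})$, as for a single controller. Thus, under the hypothesis, a second player separates the total complexity from the information complexity by a factor that is exponential in a power of $N$. This happens already in one dimension and for arbitrarily small Lipschitz constants.

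For fixed $\alpha$, Theorem 3.1 and Corollary 4.1 give the same exponent without Assumption 2.2. We have not determined the dependence on $\alpha$ in that case: the upper bound involves $(1-\alpha)^2$, while the lower bound involves $1-\alpha$. We also leave open continuous action sets and higher smoothness. For data with $r$ bounded derivatives, we expect the exponent to be $2n/(n+2r)$.
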